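# Mixture Model Membership Inference in Both Directions: A Sharp Decomposition and Its Converse

Claude

*Autonomous unpublished manuscript*

## Abstract

A model trained on data from one of several sources can reveal membership by exposing a record or by exposing its source. Salem et al. formalized this by bounding the advantage in the mixture model membership game by a membership inference advantage plus a property inference advantage. Their bound runs in one direction only, and it can be vacuous for a perfectly secure pipeline. In this paper, we replace it with a two-sided characterization. For $K$ sources and $n$ training records, we (1) multiply the property inference term by the distance between the sources and show that the resulting bound is optimal, (2) prove a converse with additive error $O(\sqrt{K/n})$, (3) show that this error is optimal up to a constant factor, and (4) determine the exact limiting region of achievable advantages when $1\ll K\ll n$.

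## I. Introduction

Membership inference is usually analyzed with members and nonmembers drawn from one distribution [1]. Humphries et al. [2] removed this assumption. In their *mixture model* game $\mathsf{MM}$, the training set comes from one of $K$ distributions, such as one of $K$ hospitals, and nonmembers come from the others.

Salem et al. [3, Section V] related this game to membership inference ($\mathsf{MI}$) and property inference ($\mathsf{PI}$). Let $M$ be the optimal advantage in $\mathsf{MM}$, $\mu_i$ the optimal membership advantage for component $i$, and $\pi_{ij}$ the optimal advantage in telling whether a model was trained on component $i$ or $j$. Their theorem gives

$$M\le \max_i\mu_i+\max_{i\ne j}\pi_{ij}.\tag{1}$$

We know of no later improvement or converse. Inequality (1) gives a sufficient condition for security in $\mathsf{MM}$. We ask for a condition that is also necessary.

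The answer involves two advantages. The first, $H$, measures membership inference when the component is hidden from the adversary. The second, $L$, measures the ability to link the model to a *fresh* record from its component. Concretely,

- We *sharpen the decomposition* to
$$M\le H+L\le \operatorname{avg}_i\mu_i+\operatorname{avg}_{i<j}\tau_{ij}\pi_{ij},$$
where $\tau_{ij}\le1$ is the total variation distance between components $i$ and $j$ (Theorem 1).
- We *prove a converse*, which implies $M\ge\frac13(H+L)-O(\sqrt{K/n})$ (Theorem 2).
- We *identify all constraints* among $H$, $L$ and $M$ when $1\ll K\ll n$ (Theorem 3 and Corollary 1). In the limit they are
$$L\le M\le H+L,\qquad (1-M)^2\le(1-H)(1-M+L).$$
- We *prove matching separations*. For all $K,n\ge2$, some pipeline has $M=0$ and $H=L\ge\frac1{72}\min\{1,\sqrt{K/n}\}$ (Theorem 4). With polynomially many components, the two kinds of leakage can both be nearly total and still cancel (Theorem 5).

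**Scope.** Adversaries have white-box access and unbounded computation. Our inequalities hold for every randomized training algorithm on arbitrary measurable spaces.

**Summary of contributions.** Security in the mixture game is asymptotically equivalent to security against its two constituent attacks if and only if the number of components is $o(n)$.

## II. Games for Mixture Models

A *pipeline* consists of a randomized algorithm $\mathcal T$, distributions $\mathcal D_1,\dots,\mathcal D_K$ with $K\ge2$, and a dataset size $n$. The adversary knows the pipeline. Game 1 defines three experiments that differ only in their challenges.

```
Game 1: MM, HMI, LK
  k ~ [K];   k' ~ [K] \ {k}
  S ~ D_k^n;   θ ← T(S)
  b ~ {0,1}
                MM          HMI         LK
  if b = 0:     z ~ S       z ~ S       z ~ D_k
  else:         z ~ D_k'    z ~ D_k     z ~ D_k'
  b' ← A(θ, z)
```

We call $\mathsf{HMI}$ *hidden-component membership inference* and $\mathsf{LK}$ *linkage*. The latter is the intermediate game $G_0$ in the proof of (1) in [3]. Game $\mathsf{MI}_i$ is $\mathsf{HMI}$ with $k=i$ fixed. In $\mathsf{PI}_{ij}$, the adversary sees only $\theta$, trained on $\mathcal D_i^n$ if $b=0$ and on $\mathcal D_j^n$ otherwise. In every game, $\mathsf{Adv}=2\Pr[b'=b]-1$.

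**Measuring success.** Let $P_i$ be the law of $\theta$ given $k=i$. Let $J_i$ be the joint law of $\theta$ and a uniformly chosen entry of $S$, given $k=i$. Put

$$J=\operatorname{avg}_iJ_i,\qquad F_i=P_i\otimes\mathcal D_i,\qquad F=\operatorname{avg}_iF_i,\qquad N=\operatorname{avg}_{i\ne j}P_i\otimes\mathcal D_j.$$

Optimal advantages are total variation distances, as summarized below.

| Notation | Definition | Meaning |
|---|---|---|
| $M$ | $\mathrm{TV}(J,N)$ | Optimal advantage in $\mathsf{MM}$ |
| $H$ | $\mathrm{TV}(J,F)$ | Optimal advantage in $\mathsf{HMI}$ |
| $L$ | $\mathrm{TV}(F,N)$ | Optimal advantage in $\mathsf{LK}$ |
| $\mu_i$ | $\mathrm{TV}(J_i,F_i)$ | Optimal advantage in $\mathsf{MI}_i$ |
| $\mu$ | $\operatorname{avg}_i\mu_i$ | Average membership advantage |
| $\pi_{ij}$ | $\mathrm{TV}(P_i,P_j)$ | Optimal advantage in $\mathsf{PI}_{ij}$ |
| $\tau_{ij}$ | $\mathrm{TV}(\mathcal D_i,\mathcal D_j)$ | Distance between components |

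We call $(H,L,M)$ the *profile* of the pipeline, and compare profiles in the maximum norm. With $\bar P=\operatorname{avg}_iP_i$ and $\bar{\mathcal D}=\operatorname{avg}_i\mathcal D_i$, we have

$$Q:=\bar P\otimes\bar{\mathcal D}=\tfrac1KF+\left(1-\tfrac1K\right)N.\tag{2}$$

**Uniform convergence.** We use the following standard result [4, Theorem 8.3.23]. There is an absolute constant $c_0$ such that, for any countable class $\mathcal C$ of measurable sets with VC dimension at most $K$, the empirical measure $\widehat{\mathcal D}$ of $n$ independent samples from any $\mathcal D$ satisfies

$$\mathbb E\sup_{B\in\mathcal C}|\widehat{\mathcal D}(B)-\mathcal D(B)|\le\Delta,\qquad\text{where }\Delta:=c_0\sqrt{K/n}.\tag{3}$$

## III. Relations between the Games

We state the reductions first and the separations afterwards. Their proofs are in the Appendix.

### A. Reductions

Knowing which component trained the model helps only to the extent that the challenge can also be attributed to a component. The first theorem makes this exact.

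**Theorem 1 (Sharp decomposition).** *For any adversary $\mathcal A$ against $\mathsf{MM}$, there are adversaries $\mathcal A^i$ and $\mathcal B^{ij}$, each calling $\mathcal A$ once, such that*

$$\mathsf{Adv}_{\mathsf{MM}}(\mathcal A)=\operatorname{avg}_i\mathsf{Adv}_{\mathsf{MI}_i}(\mathcal A^i)+\operatorname{avg}_{i<j}\tau_{ij}\,\mathsf{Adv}_{\mathsf{PI}_{ij}}(\mathcal B^{ij}).$$

*Moreover, $M\le H+L$, $H\le\mu$, and $L\le\operatorname{avg}_{i<j}\tau_{ij}\pi_{ij}$.*

*The resulting bound is optimal. Let $K\ge2$, $\mu^*,\pi^*\in[0,1]$ and $\tau^*\in(0,1]$, with $\mu^*+\tau^*\pi^*\le1$. There are pipelines with $\tau_{ij}=\tau^*$ for all $i\ne j$ such that, as $n\to\infty$,*
$$\mu_i\to\mu^*,\qquad\pi_{ij}\to\pi^*,\qquad M\to\mu^*+\tau^*\pi^*.$$

A converse must rule out cancellation in $J-N=(J-F)+(F-N)$. An algorithm might treat its own training records in a way that offsets what it reveals about their source. The next theorem limits this effect.

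**Theorem 2 (Converse).** *Every pipeline satisfies*

$$L\le M+\Delta,\tag{4}$$
$$(1-M)^2\le(1-H+\Delta)(1-M+L),\tag{5}$$
$$(1-M)^2\le(1-\mu+\Delta)(K-M+L).\tag{6}$$

*In particular,*
$$\tfrac13(H+L-2\Delta)\le M\le H+L.$$

For large $K$, there are no further constraints on the profile. Define

$$\mathcal R=\{(h,\ell,m)\in[0,1]^3:\ \ell\le m\le h+\ell,\ \ (1-m)^2\le(1-h)(1-m+\ell)\}.$$

**Theorem 3 (Achievability).** *For all $K\ge2$ and $n\ge1$, every point of $\mathcal R$ is within $2/K$ of the profile of a pipeline with these parameters.*

Since $(2\ell-\ell^2,\ell,\ell)\in\mathcal R$ for all $\ell\in[0,1]$, the factor $1/3$ in Theorem 2 cannot be increased.

### B. Separation Results

The additive error in the converse is necessary even under perfect security.

**Theorem 4 (Optimality of the error).** *For all $K,n\ge2$, there is a pipeline with*
$$M=0\qquad\text{and}\qquad H=L\ge\tfrac1{72}\min\{1,\sqrt{K/n}\}.$$

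Together with (4), this shows that the supremum of $L-M$ over pipelines is $\Theta(\min\{1,\sqrt{K/n}\})$, uniformly in $K,n\ge2$.

**Corollary 1 (Exact region and threshold).** *Consider a sequence of parameters $(K,n)$ with $K\to\infty$ and $n\ge2$. The set of all limit points of profiles of pipelines along this sequence equals $\mathcal R$ if and only if $K/n\to0$.*

*Proof.* Theorem 3 shows that this set contains $\mathcal R$. If $K/n\to0$, Theorem 2 gives the reverse inclusion. Otherwise, Theorem 4 gives a limit point $(\ell,\ell,0)$ with $\ell>0$, which is outside $\mathcal R$. ∎

With enough components, only the triangle inequalities remain.

**Theorem 5 (Complete separation).** *For all $n\ge2$ and $\varepsilon\in(0,1/2)$, there is $K\le(n/\varepsilon)^{O(\log(1/\varepsilon))}$ such that every point of*
$$\mathcal P=\{(h,\ell,m)\in[0,1]^3:\ |h-\ell|\le m\le h+\ell\}$$
*is within $\varepsilon$ of the profile of a pipeline with parameters $K,n$. In particular, one can have $M\le\varepsilon$ and $H,L\ge1-\varepsilon$.*

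Finally, the equivalence needs $H$ and $L$. It fails for the upper bounds on them in Theorem 1.

**Proposition 1.** *(a) For each fixed $K\geq 2$, there are pipelines with $M\to0$ and every $\mu_i\to1-1/K$ as $n\to\infty$. (b) For $K=3$ and each $n\ge2$, there is a pipeline with $M=0$ and $\operatorname{avg}_{i<j}\tau_{ij}\pi_{ij}\ge1/6$.*

The value $1-1/K$ in (a) is the largest possible, by (4) and (6).

## IV. Case Study: Two Components

For $K=2$, our results can be read entirely in terms of the games in (1). The reduction from property inference also becomes black-box, with an explicit error. Write $\tau=\tau_{12}$ and $\pi=\pi_{12}$.

**Theorem 6.** *Let $K=2$. For any adversary $\mathcal B$ against $\mathsf{PI}_{12}$, there is an adversary $\mathcal A$ calling it once such that*
$$\left|\mathsf{Adv}_{\mathsf{MM}}(\mathcal A)-\tau\,\mathsf{Adv}_{\mathsf{PI}_{12}}(\mathcal B)\right|\le\frac1{2\sqrt n}.$$
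*Moreover, $L=\tau\pi$, and*
$$\max\left\{\tau\pi-\frac1{2\sqrt n},\ \ 1-\sqrt{(1-\mu+\Delta)(2+\Delta)}\right\}\le M\le\mu+\tau\pi.$$

*Proof.* We have $F-N=\frac12(P_1-P_2)\otimes(\mathcal D_1-\mathcal D_2)$, which gives $L=\tau\pi$.

Choose a set $E$ with $\mathcal D_1(E)-\mathcal D_2(E)=\tau$. The adversary $\mathcal A$ attributes $z$ to component 1 if $z\in E$, and to component 2 otherwise. It answers "member" when $\mathcal B$ attributes $\theta$ to the same component. If $\mathcal B$ chooses component 1 with probability $\beta(\theta)$, then $\mathcal A$ answers "member" with probability
$$a(\theta,z)=(2\beta(\theta)-1)\mathbf 1_E(z)+1-\beta(\theta).$$
Hence $\int a\,d(F-N)=\tau\,\mathsf{Adv}_{\mathsf{PI}_{12}}(\mathcal B)$. For each $i$,
$$\left|\int a\,d(J_i-F_i)\right|=\left|\mathbb E\big[(2\beta(\theta)-1)(\widehat{\mathcal D}(E)-\mathcal D_i(E))\mid k=i\big]\right|\le\frac1{2\sqrt n},$$
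because $\widehat{\mathcal D}(E)$ has conditional variance at most $1/(4n)$. This proves the first claim and the first lower bound. The remaining bounds follow from (4), (6) and Theorem 1. ∎

Theorem 4 shows that the order $n^{-1/2}$ cannot be improved.

## V. Discussion

**Interpreting an evaluation.** When $K\ll n$, a bound on the optimal advantage in $\mathsf{MM}$ also protects people outside the training set, since it limits how well their records can be linked to the model's source. When components are numerous, as when each is a single user, this conclusion fails and linkage needs its own analysis.

**Limitations.** For general $K$, the converse uses likelihood ratio tests, which need not be efficient. Our separating pipelines are constructed for the purpose, and we do not claim that ordinary training behaves like them. We have not determined the exact region of profiles for fixed $K$, or the least $K$ for which Theorem 5 holds.

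## VI. Related Work

**Mixture games.** Humphries et al. [2] introduced $\mathsf{MM}$ and showed that the usual differential privacy bounds on membership advantage fail in it. The closest result to ours is (1). Its proof in [3] passes through the law $F$, as ours does. Theorem 1 refines that argument by treating the pairs $(i,j)$ and $(j,i)$ together. The property inference game is due to Suri and Evans [5]. Linkage is close to user inference [6], where the attacker holds fresh samples from a user.

**Sample privacy.** Rassouli, Rosas and Gündüz [7] study outputs that are independent of each sample and yet informative about a latent variable. They characterize when this is possible and analyze the large-sample limit for a fixed latent model. Theorem 4 uses their principle of cancelling dependence on individual samples. Our question concerns dependence on a fresh sample, allows nonzero leakage, and requires rates uniform in $K$ and $n$.

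**Techniques.** Yeom et al. [1] connected membership advantage to generalization. Applying uniform convergence only to sets on which one density exceeds another is an idea of Yatracos [8]. The constructions also use randomized response and amplification by independent repetition, both of which are standard.

**Other relations among privacy games.** Later work sharpens the link between differential privacy and reconstruction [9], [10], and converts membership tests into reconstruction attacks [11]. Those results concern different pairs of games.

## Appendix: Deferred Proofs

### A. Proof of Theorem 1

Let $a(\theta,z)$ be the probability that $\mathcal A$ outputs 0. Then
$$\mathsf{Adv}_{\mathsf{MM}}(\mathcal A)=\operatorname{avg}_i\int a\,d(J_i-F_i)+\int a\,d(F-N).$$
The first term is the average advantage of the adversaries $\mathcal A^i=\mathcal A$. For the second, expanding the products gives
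$$F-N=\tfrac12\operatorname{avg}_{i<j}(P_i-P_j)\otimes(\mathcal D_i-\mathcal D_j).\tag{7}$$
By the Jordan decomposition, $\mathcal D_i-\mathcal D_j=\tau_{ij}(\mathcal D^+_{ij}-\mathcal D^-_{ij})$ for probability measures $\mathcal D_{ij}^\pm$, chosen arbitrarily if $\tau_{ij}=0$. Define:

```
Adversary B^{ij}(θ)
  with probability 1/2:   z ~ D+_ij;  return A(θ, z)
  otherwise:              z ~ D-_ij;  return 1 - A(θ, z)
```

It outputs 0 with probability $\frac12+\frac12\int a(\theta,\cdot)\,d(\mathcal D^+_{ij}-\mathcal D^-_{ij})$. Therefore
$$\tau_{ij}\,\mathsf{Adv}_{\mathsf{PI}_{ij}}(\mathcal B^{ij})=\tfrac12\int a\,d\big[(P_i-P_j)\otimes(\mathcal D_i-\mathcal D_j)\big].$$
With (7), this proves the identity. Taking the supremum over $a$ gives the bound on $L$. The bounds $M\le H+L$ and $H\le\mu$ are the triangle inequality and convexity of total variation.

**Optimality.** A record from $\mathcal D_k$ is a pair $(x,u)$, where $x=k$ with probability $\tau^*$ and $x=0$ otherwise, and $u$ is independent and uniform on $[0,1]$. Thus $\tau_{ij}=\tau^*$. Choose $\gamma\in[0,1]$ with $\gamma(1-\tau^*\pi^*)=\mu^*$.

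First suppose that the algorithm is told $k$. It outputs $\hat k=k$ with probability $\pi^*$, and $\hat k=\bot$ otherwise. It also outputs one number per record. For a record with $x\ne\hat k$, it copies $u$ with probability $\gamma$. In all other cases it outputs a fresh uniform number.

These numbers are i.i.d. uniform and independent of $\hat k$, the labels $x$, and the decisions to copy. Hence $\pi_{ij}=\pi^*$. Under $J_i$, the challenge is copied with probability $\mu^*$. This part of $J_i$ is singular to $F_i$, and the remainder is at most $F_i$ as a measure. Hence $\mu_i=\mu^*$.

The event that $x=\hat k$ or $u$ is listed has probability $\tau^*\pi^*+\mu^*$ under $J$ and zero under $N$. So the upper bound on $M$ is attained.

An actual algorithm can read $k$ from $S$ except with probability $(1-\tau^*)^n$. This changes each advantage by at most $2(1-\tau^*)^n\to0$. ∎

### B. Proof of Theorem 2

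The idea is that likelihood ratio tests for linkage lie in a class of VC dimension at most $K$, however complicated the model is. They therefore behave almost identically on members and on fresh records.

Let $p_i=dP_i/d\bar P$ and $q_i=d\mathcal D_i/d\bar{\mathcal D}$. Choose nonnegative versions with $\sum_ip_i=\sum_iq_i=K$ everywhere. With respect to $Q$, the measures $F_i/K$, $F$ and $N$ have densities
$$f_i=\frac{p_i(\theta)q_i(z)}K,\qquad f=\sum_if_i,\qquad g=\operatorname{avg}_{i\ne j}p_i(\theta)q_j(z).$$
Call a measurable set of pairs $(\theta,z)$ *linear* if each of its $\theta$-sections has the form $\{z:\sum_ia_iq_i(z)>0\}$ for some $a\in\mathbb R^K$. The sets $\{f>g\}$, $\{f<tg\}$ and $\{f_i<tg\}$ are linear for every $t$.

**Lemma 1.** *For every linear set $E$ and every $i$, $|J_i(E)-F_i(E)|\le\Delta$.*

*Proof.* Homogeneous open halfspaces in $\mathbb R^K$ have VC dimension $K$, so the possible sections form a class of VC dimension at most $K$. Since the $q_i$ are nonnegative, approximating $a$ from below shows that each section is an increasing union of sections with rational coefficients. Thus (3) applies to the whole class. Finally,
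$$J_i(E)-F_i(E)=\mathbb E\big[\widehat{\mathcal D}(E_\theta)-\mathcal D_i(E_\theta)\mid k=i\big],$$
and the integrand is bounded in absolute value by the supremum in (3). ∎

Taking $E=\{f>g\}$ proves (4):
$$M\ge J(E)-N(E)\ge F(E)-N(E)-\Delta=L-\Delta.$$
Since $H\le M+L$, it also gives $H+L\le3M+2\Delta$.

The nonlinear constraints use all likelihood ratio thresholds at once.

**Lemma 2.** *Let $A$ be a finite measure whose absolutely continuous part with respect to $Q$ has density $a$. Let $B$ be a finite measure with density $b$, and let $\eta\ge0$. Suppose that $A(b<tg)\le B(b<tg)+\eta$ for all $t\in(0,1]$. Then, for every $\lambda\in[0,1]$,*
$$\int\min(a,b)\,dQ+\eta\ \ge\ (2\lambda-\lambda^2)\int\min(a,g)\,dQ-\lambda^2\int(g-b)_+\,dQ.$$

*Proof.* Define
$$\phi(r)=\left(1-\lambda^2-\frac{(1-\lambda)^2}{1-r}\right)_+\quad\text{for }0\le r<1,$$
and $\phi(r)=0$ for $r\in[1,\infty]$. Put $\Phi=\phi(b/g)$, where $b/g=\infty$ if $g=0$. We claim that, pointwise,
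$$\min(a,b)+\Phi\cdot(a-b)\ge(2\lambda-\lambda^2)\min(a,g)-\lambda^2(g-b)_+.\tag{8}$$

If $b\ge g$, then $\Phi=0$ and (8) follows from $2\lambda-\lambda^2\le1$. Otherwise, scale so that $g=1$ and $b=r<1$. The left side minus the right side, as a function of $a$, is concave on $[0,1]$ and nondecreasing on $[1,\infty)$. It therefore suffices to check $a=1$ and $a=0$.

At $a=1$, the difference is $(1-\lambda)^2+(1-r)(\phi(r)-1+\lambda^2)$, which is nonnegative by the definition of $\phi$. At $a=0$, it is $\lambda^2(1-r)-r\phi(r)$. This is nonnegative if $\phi(r)=0$, and equals $(\lambda-r)^2/(1-r)$ otherwise. This proves (8).

We have $0\le\Phi\le1$, and for $s\ge0$ each nonempty set $\{\Phi>s\}$ equals $\{b<tg\}$ for some $t\in(0,1]$. Hence
$$\int\Phi\cdot(a-b)\,dQ\le\int\Phi\,d(A-B)=\int_0^1(A-B)(\Phi>s)\,ds\le\eta.$$
Integrating (8) completes the proof. ∎

Let $a_i$ be the density of the absolutely continuous part of $J_i/K$, and let $a=\sum_ia_i$. With all integrals taken against $Q$,
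$$\int\min(a,f)=1-H,\qquad\int\min(a,g)=1-M,$$
$$\int(g-f)_+=L,\qquad\sum_i\int\min(a_i,f_i)=1-\mu.$$
Both (5) and (6) are trivial if $M=1$, so assume $M<1$.

By Lemma 1, Lemma 2 applies to $A=J$, $B=F$ and $\eta=\Delta$. It gives
$$1-H+\Delta\ge2\lambda(1-M)-\lambda^2(1-M+L).$$
The choice $\lambda=(1-M)/(1-M+L)$ yields (5).

Next apply Lemma 2 to $A=J_i/K$, $B=F_i/K$ and $\eta=\Delta/K$, and sum over $i$. We have $\sum_i\min(a_i,g)\ge\min(a,g)$ and
$$\sum_i(g-f_i)_+=Kg-\sum_i\min(f_i,g)\le Kg-\min(f,g).$$
The last expression has integral $K-1+L$. Consequently,
$$1-\mu+\Delta\ge2\lambda(1-M)-\lambda^2(K-M+L).$$
The choice $\lambda=(1-M)/(K-M+L)$ yields (6). ∎

### C. Proofs of Theorem 3 and Proposition 1

Both proofs hide the training records in a large random table.

**Lemma 3.** *Let $W$ be a table of $U$ independent symbols, each equal to a given symbol $c$ with probability $t>0$. Let $u_1,\dots,u_n$ be independent and uniform on $[U]$. Obtain $W'$ by overwriting these positions with $c$, and let $\eta=n/\sqrt{tU}$. Then $W'$ is within $\eta$ of $W$ in total variation. For each $i$, $(W',u_i)$ is within $\eta$ of $(W,u_i)$ conditioned on $W(u_i)=c$.*

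*Proof.* After one overwrite, the table and the position have exactly the stated conditional law. The table then has density $|\{u:W(u)=c\}|/(tU)$ with respect to its original law. This density has mean 1 and variance at most $1/(tU)$, so the distance is at most $1/\sqrt{tU}$. The triangle inequality and data processing give the first claim. Overwrites commute, so performing the one at $u_i$ last gives the second. ∎

**Proof of Theorem 3.** Let a record from $\mathcal D_k$ be $(x,u)$ with $x=k$ and $u$ uniform on $[U]$. For $t,s,s'\in(0,1]$, define the algorithm $\mathcal T_{t,s,s'}$ as follows.

1. Read $k$ from $S$. With probability $1-t$, set $\hat k=k$. Otherwise draw $\hat k$ uniformly from $[K]$.
2. Draw independent tables $W_1,\dots,W_K\in\{0,1\}^U$. Entries of $W_{\hat k}$ are Bernoulli$(s)$, and all others are Bernoulli$(s')$.
3. Set $W_k(u)=1$ for every $(k,u)\in S$. Output $(\hat k,W_1,\dots,W_K)$.

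We apply Lemma 3 with $U\to\infty$. Up to vanishing error, step 3 can be ignored under $F$ and $N$. Under $J$, it can be replaced by setting only the challenge's entry $W_x(u)$ to 1.

The three resulting laws have the same conditional distribution given the two bits $Y=\mathbf 1\{x=\hat k\}$ and $Z=W_x(u)$. Their distances are therefore those of the laws of $(Y,Z)$. Put $y=1-t+t/K$. Then $\Pr[Y=1]$ equals $y$ under $J$ and $F$, and $t/K$ under $N$. Under $J$, always $Z=1$. Under $F$ and $N$, $Z$ is Bernoulli$(s)$ if $Y=1$ and Bernoulli$(s')$ otherwise. In the limit,
$$L=1-t,\qquad1-H=ys+(1-y)s',\qquad1-M=\frac{st}K+\min\left\{1-y,\left(1-\frac tK\right)s'\right\}.$$
Substitution gives the following.

| $(t,s,s')$ | Limiting profile is within $1/K$ of |
|---|---|
| $(1,1/K,1/K)$ | $(1,0,1)$ |
| $(t,1,1)$ | $(0,\,1-t,\,1-t)$ |
| $(t,1/K,t)$ | $(1-t^2,\,1-t,\,1-t)$ |

For large $U$, the errors are below $2/K$. The points with $t=0$ are covered by taking $t$ sufficiently small.

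Choosing at random among algorithms, and publishing the choice, averages their profiles. It remains to write $(h,\ell,m)\in\mathcal R$ as a convex combination of the listed points. Put $p=m-\ell\in[0,1]$. If $p=1$, the point is $(1,0,1)$. Otherwise,
$$(h,\ell,m)=p\,(1,0,1)+(1-p)(h',1-t,1-t),\qquad h'=\frac{h-p}{1-p},\quad t=\frac{1-m}{1-p}\in[0,1].$$
The remaining inequalities defining $\mathcal R$ say precisely that $0\le h'\le1-t^2$. So the second point lies between the last two points of the table. ∎

**Proof of Proposition 1.** (a) Let a record be $(x,u)$, where $x=k$ with probability $n^{-1/2}$ and $x=0$ otherwise, and $u$ is independent and uniform on $[n^4]$. The algorithm learns $k$ except with probability at most $e^{-\sqrt n}$. It draws a uniform table $W\in[K]^{n^4}$, overwrites the training positions with $k$, and outputs the table.

Let $G$ be the law of a uniform table and an independent uniform position, with $x=0$. By Lemma 3, $F_i$ and $N$ are within $o(1)$ of $G$, while $J_i$ is within $o(1)$ of $G$ conditioned on $W(u)=i$. Thus $\mu_i\to1-1/K$. These conditional laws average to $G$, so $M\to0$.

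(b) Take Bernoulli components with means $0$, $1/2$ and $1$, and output whether $S$ contains both values. Flipping all bits permutes the components and preserves the output. Under both $J$ and $N$, the challenge is therefore a uniform bit independent of $\theta$, and $M=0$. On the other hand, $\tau_{12}=\tau_{23}=1/2$ and $\pi_{12}=\pi_{23}=1-2^{1-n}\ge1/2$. ∎

### D. Proof of Theorem 4

We mix two algorithms. The first reveals information about the component. The second correlates negatively with the sampling noise, which affects members and leaves fresh records unaffected.

**Components.** Let $d=\lfloor K/2\rfloor$ and $V_\pm=\{\pm e_1,\dots,\pm e_d\}\subset\mathbb R^d$. Index the components by $V=V_\pm$ if $K$ is even, and by $V=V_\pm\cup\{0\}$ if $K$ is odd. For $v$ uniform on $V$, put $\kappa=\mathbb E\|v\|_2^2=2d/K\ge2/3$.

A record $(y,x)\in\{0,1\}\times V$ from $\mathcal D_v$ has one of three types:

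- *flag*, with probability $1/n$: the record is $(1,v)$;
- *signal*, with probability $(1-1/n)/2$: the record is $(0,v)$;
- *noise*, with probability $(1-1/n)/2$: the record is $(0,x)$ with $x$ uniform on $V_\pm$.

Let $C$ be the number of flags in $S$. Then
$$\Pr[C=1]=\omega:=(1-1/n)^{n-1}\ge1/e,\qquad\Pr[C=2]=\omega/2.$$

**Reduction to two statistics.** Models will be vectors $\theta\in\{\pm1\}^d$. Both algorithms will be invariant under reordering $S$ and equivariant under signed permutations of the coordinates. Hence $J$, $F$ and $N$ are invariant under signed permutations. The orbits of this action on triples $(\theta,y,x)$ are indexed by $y$ and $\langle\theta,x\rangle\in\{-1,0,1\}$.

For $c\in\{0,1\}$, put $\psi_c(G)=\mathbb E_G[\mathbf 1\{y=c\}\langle\theta,x\rangle]$. All three laws have record marginal $\bar{\mathcal D}$. This fixes the mass of the orbit $(c,0)$ and the total mass of the two orbits $(c,\pm1)$. For $G,G'\in\{J,F,N\}$, it follows that
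$$\mathrm{TV}(G,G')=\tfrac12\sum_{c=0}^1|\psi_c(G)-\psi_c(G')|.\tag{9}$$

**First algorithm.** Let $w(1)=1-\frac1{2K}$, $w(2)=-1$, and $w=0$ elsewhere. Algorithm $\mathcal T_1$ outputs $\theta$ with probability
$$2^{-d}\big(1+w(C)\langle\theta,v\rangle\big).$$
It can do so because a flag reveals $v$ whenever $w(C)\ne0$. We have $\mathbb E[\theta\mid S,v]=w(C)v$ and
$$\mathbb E\,w(C)=\frac{\omega(K-1)}{2K},\qquad\mathbb E[Cw(C)]=-\frac\omega{2K}.$$
An unflagged record has conditional mean $v/2$. Therefore
$$\psi_1(J)=\frac{\kappa\,\mathbb E[Cw(C)]}n,\qquad\psi_0(J)=\frac{\kappa\,\mathbb E[(n-C)w(C)]}{2n},$$
$$\psi_1(F)=\frac{\kappa\,\mathbb Ew(C)}n,\qquad\psi_0(F)=\frac{\kappa(n-1)\,\mathbb Ew(C)}{2n}.$$
The elements of $V$ sum to zero, so a uniform index other than $v$ has mean $-v/(K-1)$. Thus $\psi_c(N)=-\psi_c(F)/(K-1)$. In units of $\kappa\omega/(4Kn)$, the values are:

| | $J$ | $F$ | $N$ |
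|---|---|---|---|
| $\psi_1$ | $-2$ | $2(K-1)$ | $-2$ |
| $\psi_0$ | $n(K-1)+1$ | $(n-1)(K-1)$ | $-(n-1)$ |

With $\alpha=\kappa\omega/4\ge1/(6e)>1/17$, this gives
$$\psi_1(J)=\psi_1(N),\qquad\psi_0(J)-\psi_0(N)=\alpha,\qquad\sum_c\big(\psi_c(F)-\psi_c(N)\big)\ge\alpha.\tag{10}$$

**Second algorithm.** If $C\ne1$, algorithm $\mathcal T_2$ outputs a uniform vector. If $C=1$, it reads $v$ and samples the types of the other records from their conditional distribution given $(v,S)$. The sampled types have the same joint law with $(v,S)$ as the true types, so we may treat them as the true types. Let $X$ be the sum of the vectors $x$ over the noise records. The algorithm outputs $\theta_j=-\operatorname{sign}(X_j)$, breaking ties with independent fair coins.

Given $v$ and the types, $\theta$ has mean zero by symmetry. Fresh records, flags and signal records therefore contribute nothing to the statistics. All six values vanish except
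$$\psi_0(J)=-\beta,\qquad\beta:=\frac\omega n\,\mathbb E\big[\|X\|_1\mid C=1\big].\tag{11}$$

Given $C=1$, each $X_j$ is a sum of $n-1$ independent symmetric variables in $\{-1,0,1\}$, each nonzero with probability $1/(2d)$. With $s=(n-1)/(2d)$, its conditional moments satisfy $\mathbb EX_j^2=s$ and $\mathbb EX_j^4\le s+3s^2$. Hölder's inequality gives
$$\mathbb E|X_j|\ge\frac{(\mathbb EX_j^2)^{3/2}}{(\mathbb EX_j^4)^{1/2}}\ge\frac s{\sqrt{1+3s}}.$$
Put $\rho=\min\{1,\sqrt{K/n}\}$. Since $2d\ge2K/3$, we have $1+3s\le5.5/\rho^2$. Since $(1-1/n)^n\ge1/4$ for $n\ge2$,
$$\beta\ge\frac{(1-1/n)^n}{2\sqrt{1+3s}}\ge\frac\rho{19}.$$

**Mixing.** Run $\mathcal T_1$ with probability $\beta/(\alpha+\beta)$ and $\mathcal T_2$ otherwise, without revealing the choice. The statistics are linear in the algorithm. By (10) and (11), both statistics agree under $J$ and $N$. By (9), $J=N$, so $M=0$ and $H=L$. Finally,
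$$L\ge\frac12\cdot\frac{\alpha\beta}{\alpha+\beta}\ge\frac1{2(17+19/\rho)}\ge\frac\rho{72}.\qquad∎$$

### E. Proof of Theorem 5

It suffices to achieve error $2\varepsilon$ and then halve $\varepsilon$. Set
$$r=\lceil2\cdot144^2\ln(2/\varepsilon)\rceil,\qquad K_0=n\lceil r/\varepsilon\rceil,\qquad K=K_0^{r+1}.$$
This $K$ has the claimed size.

Let $J^\circ,F^\circ,Q^\circ$ be the laws for the pipeline of Theorem 4 with parameters $K_0,n$. Since $K_0\ge n$, equation (2) gives
$$\mathrm{TV}(J^\circ,Q^\circ)\le1/K_0,\qquad\mathrm{TV}(F^\circ,Q^\circ)\ge1/144.$$

The new components are all products of $r$ components from this pipeline and one of the $K_0$ components from the proof of Theorem 3, with $U$ sufficiently large. Under a uniform component index, the $r+1$ coordinate datasets are independent.

Run the algorithm of Theorem 4 independently on each of the first $r$ coordinate datasets. That algorithm ignores the order of its input, so its output and the record at any fixed position have joint law $J^\circ$. Hence $J$, $F$ and $Q$ are the $r$-th powers of $J^\circ$, $F^\circ$ and $Q^\circ$, up to a common independent factor. In particular,
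$$\mathrm{TV}(J,Q)\le r/K_0\le\varepsilon.$$
Choose an event whose probabilities under $F^\circ$ and $Q^\circ$ differ by at least $1/144$. Compare its frequency over the $r$ coordinates with the midpoint of those probabilities. Hoeffding's inequality gives
$$\mathrm{TV}(F,Q)\ge1-2e^{-r/(2\cdot144^2)}\ge1-\varepsilon.$$
Since $\mathrm{TV}(N,Q)\le1/K\le\varepsilon$ by (2), the profile is within $2\varepsilon$ of $(1,1,0)$.

Alternatively, run an algorithm from Theorem 3 on the last coordinate alone. The distances among $J,F,Q$ are then those of that coordinate. By (2), its profile changes by at most $1/K_0+1/K$. We can thus approximate each of the points
$$(0,0,0),\quad(1,0,1),\quad(0,1,1),\quad(1,1,1)$$
of $\mathcal R$ within $4/K_0\le2\varepsilon$.

These four points and $(1,1,0)$ are the vertices of $\mathcal P$. Choosing at random among the five algorithms, and publishing the choice, approximates every point of $\mathcal P$ within $2\varepsilon$. ∎
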